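\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\SO}{SO}

\title{A short proof of second-moment recovery\\ in sparse multi-reference alignment and cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-reference alignment (MRA), an unknown signal is observed in noise after being moved by random elements of a compact group. Bendory and Edidin proved that the second moment of the observations determines, up to a global phase, a generic signal that is $K$-sparse in a generic orthonormal basis, provided that $K\le N-M$. Here $N$ is the dimension of the signal, and $M$ is an explicit function of the dimensions and multiplicities of the irreducible representations.

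We prove this theorem, with the same bound and over both $\R$ and $\C$, in about a page of linear algebra. The signal lies in the range of its second moment, a matrix of rank at most $M$. It spans the only sparse line in this range as soon as certain principal minors are non-zero, and to show that these minors are generically non-zero it is enough to evaluate them at one-sparse signals. The argument also gives an explicit sufficient condition on the basis, and the known sparsity bound of about $N/3$ for cryo-electron microscopy (cryo-EM).
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a sparse signal in the multi-reference alignment (MRA) model. Let $\K$ be $\R$ or $\C$, and let a compact group $G$ act continuously on $V=\K^N$ by orthogonal or unitary matrices, respectively. We wish to estimate $f\in V$ from
\begin{equation}\label{eq:mra}
y_i=g_i\cdot f+\varepsilon_i,\qquad i=1,\ldots,n,
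\end{equation}
where the unknown elements $g_i$ are drawn from the Haar probability measure of $G$, and the $\varepsilon_i$ are independent white Gaussian noise vectors of known variance $\sigma^2$. The model is an abstraction of single-particle cryo-electron microscopy (cryo-EM), where $G=\SO(3)$ and every rotated copy is also tomographically projected.

\paragraph{Sample complexity.}
When $\sigma$ is large, the number of observations required scales as $\sigma^{2d}$, where $d$ is the first order at which the moments identify the signal~\cite{APS,PWBRS}. It is therefore valuable to know when $d=2$ suffices. After subtracting the noise term $\sigma^2I$, the second moment of~\eqref{eq:mra} is the $N\times N$ matrix
\begin{equation}\label{eq:moment}
m^2_f=\int_G (g\cdot f)(g\cdot f)^*\,dg .
\end{equation}
In general, this matrix does not determine even the orbit of $f$. The main theorem of Bendory and Edidin~\cite[Theorem~3.1]{BE}, restated below as Theorem~\ref{thm:main}, shows that it determines a generic sparse signal up to a global phase, when sparsity is measured in a generic orthonormal basis.

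\paragraph{Earlier proofs.}
The proof in~\cite{BE} first uses Schur's lemma to identify the signals with a given second moment as an orbit of a product $H$ of unitary groups. It enlarges this orbit to its linear span and computes the dimension of the span. A general position lemma on a Grassmannian then supplies good bases for one fixed signal. Two further steps, an openness argument in the signal and a properness argument over projective space, exchange the order of the quantifiers.

A second route is the transversality theorem of Bendory, Dym, Edidin, and Suresh~\cite{BDES}, surveyed in~\cite{BEsurvey}; see~\cite{ES,BDESpr} for earlier results on phase retrieval. It also starts from the group $H$, and it proceeds by bounding the dimensions of fibers of semi-algebraic sets. This machinery gives more: it treats all semi-algebraic priors, and typically allows a higher sparsity level than~\cite{BE}. We do not reprove those extensions.

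\paragraph{Main contribution: an elementary proof.}
We prove Theorem~\ref{thm:main} without the group $H$, Schur's lemma, Grassmannians, or the dimension theory of algebraic and semi-algebraic sets. Two observations replace them. First, the linear subspace that one needs is simply the range of the matrix $m^2_f$. Second, the relevant principal minors of this matrix can be tested at a \emph{basis vector}. This removes the signal from the condition on the basis, so no quantifiers have to be exchanged. It also makes the condition explicit; see~\eqref{eq:basis}.

The idea of confining the candidate signals to a linear subspace of dimension at most $M$ is due to~\cite{BE}. Reading such a subspace off a covariance matrix is the classical principle behind the MUSIC algorithm~\cite{Schmidt} and its versions for sparse recovery~\cite{LBJ}. Accordingly, we claim no novelty for Lemma~\ref{lem:range}; see~\cite{EK,MV} for related uses of spans of orbits of finite groups. Proving genericity by finding one point where a determinant is non-zero is also standard. What we believe to be new is the reduction to one-sparse signals, and the resulting proof.

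\paragraph{Organization of the paper.}
Section~\ref{sec:moment} describes the range of the second moment. Section~\ref{sec:sparse} states and proves the theorem and gives an example. Section~\ref{sec:cryo} deduces the result for cryo-EM, and Section~\ref{sec:discussion} discusses the limits of the argument.

\section{The second moment and its range}\label{sec:moment}

Write $V=\bigoplus_{\ell=1}^L V_\ell^{\oplus R_\ell}$, where the $V_\ell$ are pairwise non-isomorphic irreducible representations over $\K$, and set
\begin{equation}\label{eq:NM}
N_\ell=\dim V_\ell,\qquad N=\sum_{\ell=1}^L N_\ell R_\ell,\qquad M=\sum_{\ell=1}^L\min(N_\ell R_\ell,N_\ell^2).
\end{equation}
All spans and dimensions are taken over $\K$. By~\eqref{eq:moment}, the matrix $m^2_f$ is Hermitian and positive semidefinite, its entries are polynomials in the real and imaginary parts of $f$, and $\trace m^2_f=|f|^2$. We need only one more fact about it.

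\begin{lemma}\label{lem:range}
The range of $m^2_f$ is the span of the orbit $G\cdot f$. It contains $f$ and has dimension at most $M$.
\end{lemma}

\begin{proof}
For $w\in V$ we have $w^*m^2_fw=\int_G|w^*(g\cdot f)|^2\,dg$. The integrand is continuous and the Haar measure has full support, so the kernel of $m^2_f$ is the orthogonal complement of $G\cdot f$. Since $m^2_f$ is Hermitian, its range is the span of $G\cdot f$.

View the component of $f$ in $V_\ell^{\oplus R_\ell}$ as an $N_\ell\times R_\ell$ matrix $A_\ell$, on which $G$ acts by left multiplication. The orbit then lies in the subspace
\[
\bigoplus_{\ell=1}^L\{XA_\ell : X\in\K^{N_\ell\times N_\ell}\}.
\]
The $\ell$-th summand is the image of a linear map from $\K^{N_\ell\times N_\ell}$ to $\K^{N_\ell\times R_\ell}$, so its dimension is at most $\min(N_\ell R_\ell,N_\ell^2)$.
\end{proof}

\section{Retrieving a sparse signal from the range}\label{sec:sparse}

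\subsection{Sparsity conditions}

We identify an ordered orthonormal basis $u_1,\ldots,u_N$ of $V$ with the matrix $U$ that has these columns. Thus $U\in\mathrm{O}(N)$ if $\K=\R$, and $U\in\mathrm{U}(N)$ if $\K=\C$. The \emph{support} of $f$ is the set of indices $i$ with $u_i^*f\ne0$, and $f$ is \emph{$K$-sparse} if its support has at most $K$ elements. For $S\subset\{1,\ldots,N\}$, let $U_S$ be the matrix with columns $u_i$, $i\in S$, and let $\LL_S(U)$ be their span.

Let $\mathcal X$ be $\mathrm{O}(N)$, $\mathrm{U}(N)$, or a linear subspace of $V$. A property holds for a \emph{generic} point of $\mathcal X$ if it holds outside the zero set of a real polynomial that does not vanish identically on any connected component of $\mathcal X$. As for any real-analytic function, such a zero set has measure zero. The property therefore holds on a real Zariski open set of full measure, which is the meaning of the term in~\cite{BE}. Multiplying the polynomials shows that finitely many generic properties hold simultaneously at a generic point.

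\begin{theorem}[Bendory and Edidin~\cite{BE}]\label{thm:main}
Let $N$ and $M$ be as in~\eqref{eq:NM}, and let $K\le N-M$. For a generic orthonormal basis $U$, for every set $S$ with $1\le|S|\le K$, and for a generic $f\in\LL_S(U)$, the following holds. If $f'$ is $K$-sparse, with any support, and $m^2_{f'}=m^2_f$, then $f'=\lambda f$ for some $\lambda\in\K$ with $|\lambda|=1$.
\end{theorem}

\subsubsection{Strategy of the proof}
If $m^2_f$ has rank $r$, then a non-zero principal minor of order $r$ selects $r$ coefficients that determine every vector in the range. A $K$-sparse vector has at least $r$ zero coefficients. We use the minors whose index sets meet $S$ to show that a non-zero $K$-sparse vector in the range cannot vanish anywhere on $S$. This leaves room for only one line of such vectors.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $r=\max_{v\in V}\rank m^2_v$, so that $1\le r\le M$ by Lemma~\ref{lem:range}. Throughout, $J$ denotes an $r$-element subset of $\{1,\ldots,N\}$. Consider the real polynomials
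\[
D_J(U,f)=\det\bigl(U_J^*\,m^2_f\,U_J\bigr).
\]

\emph{Step 1: the basis.} We claim that a generic orthonormal basis satisfies
\begin{equation}\label{eq:basis}
D_J(U,u_i)\ne0\qquad\text{for all $J$ and all $i\in J$.}
\end{equation}
Fix $J$ and $i\in J$, and take a unit vector $v$ with $\rank m^2_v=r$. Since $v\in\range m^2_v$, there is an orthonormal basis $U$ such that $u_i=v$ and $\LL_J(U)=\range m^2_v$. For this basis, $D_J(U,u_i)$ is the product of the non-zero eigenvalues of $m^2_v$, and the same is true if $u_i$ is replaced by $-u_i$. These two bases meet both components of $\mathrm{O}(N)$, while $\mathrm{U}(N)$ is connected. Hence the polynomial $U\mapsto D_J(U,u_i)$ does not vanish identically on any component, which proves the claim.

\medskip
\emph{Step 2: the signal.} Fix $U$ satisfying~\eqref{eq:basis}, and fix $S$. If $i\in J\cap S$, then the polynomial $f\mapsto D_J(U,f)$ is non-zero at the point $u_i$ of $\LL_S(U)$. Hence a generic $f\in\LL_S(U)$ has support $S$ and satisfies
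\begin{equation}\label{eq:signal}
D_J(U,f)\ne0\qquad\text{for all $J$ that meet $S$.}
\end{equation}

\emph{Step 3: uniqueness.} Fix such an $f$, and let $W=\range m^2_f$. We claim that
\begin{equation}\label{eq:claim}
\text{the support of every non-zero $K$-sparse vector in $W$ contains $S$.}
\end{equation}
Suppose that $h\in W$ is $K$-sparse and that $u_i^*h=0$ for some $i\in S$. Since $h$ has at least $N-K\ge r$ zero coefficients, $U_J^*h=0$ for some $J$ containing $i$. By~\eqref{eq:signal}, the map $U_J^*\colon W\to\K^r$ is onto. As $\dim W\le r$, it is also one-to-one. Thus $h=0$, which proves~\eqref{eq:claim}.

Now let $f'$ be $K$-sparse with $m^2_{f'}=m^2_f$. Taking traces gives $|f'|=|f|\ne0$, and Lemma~\ref{lem:range} gives $f,f'\in W$. By~\eqref{eq:claim}, the support of $f'$ contains $S$, so $f'-\lambda f$ is a $K$-sparse vector in $W$ for every $\lambda\in\K$. Choose $\lambda$ so that this vector has a zero coefficient at some $i\in S$. Then $f'-\lambda f=0$ by~\eqref{eq:claim}, and comparing norms gives $|\lambda|=1$. \qed

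\begin{remark}[Explicit conditions]\label{rem:explicit}
The proof shows that the theorem holds for every basis satisfying~\eqref{eq:basis} and every $K\le N-r$. This condition does not depend on $K$ or $S$, and it involves only the second moments of the $N$ basis vectors. Moreover, if $S$ is known, then the signal is found by solving one $r\times r$ linear system. Indeed, for $f$ as in Step~2 and any $J$ with $J\cap S=\{i\}$,
\[
f=(u_i^*f)\; m^2_fU_J\,\bigl(U_J^*m^2_fU_J\bigr)^{-1}U_J^*u_i ,
\]
because both sides lie in $W$ and have the same image under $U_J^*$. The modulus of the scalar $u_i^*f$ is then fixed by $\trace m^2_f=|f|^2$.
\end{remark}

\subsection{Example: rotated images}

Let $G=S^1$ act by rotation on complex images with $L$ angular frequencies and $R$ radial samples. Here $N_\ell=1$ and $R_\ell=R$, so $N=LR$ and $M=L$. If $P_\ell$ is the orthogonal projection onto the $\ell$-th frequency, then $m^2_f=\sum_\ell(P_\ell f)(P_\ell f)^*$. Hence $r=L$ and
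\[
D_J(U,u_i)=\Bigl|\det\bigl(u_j^*P_\ell u_i\bigr)_{j\in J,\;1\le\ell\le L}\Bigr|^2 .
\]
In any orthonormal basis for which these determinants are non-zero whenever $i\in J$, the second moment determines a generic $K$-sparse image, up to a global phase, for $K\le(R-1)L$.

\section{Application to cryo-EM}\label{sec:cryo}

For completeness, we also derive the cryo-EM theorem of~\cite{BE}.

\subsection{Mathematical model}
The Fourier transform of the molecule is modeled as a function $f$ on $R$ spheres centered at the origin of $\R^3$. On each sphere, $f$ is a combination of spherical harmonics of degree at most $L$. We use the orthonormal basis $\phi_1,\ldots,\phi_N$ formed by the real spherical harmonics on each sphere, with those of degree $\ell$ multiplied by $(\sqrt{-1})^\ell$. Real coefficients then correspond to the symmetry $f(-\xi)=\overline{f(\xi)}$ of the Fourier transform of a real-valued function. For either choice of $\K$, we obtain the representation $V=\bigoplus_{\ell=0}^LV_\ell^{\oplus R}$ of $\SO(3)$, with $N_\ell=2\ell+1$ and $N=R(L+1)^2$.

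By the Fourier slice theorem, a noiseless image is the restriction of $g\cdot f$ to the plane $\xi_3=0$. The second moment of the images therefore consists of the values of
\begin{equation}\label{eq:kernel}
\int_{\SO(3)}f(g^{-1}\xi)\,\overline{f(g^{-1}\eta)}\,dg=\sum_{a,b=1}^N(m^2_f)_{ab}\,\phi_a(\xi)\overline{\phi_b(\eta)}
\end{equation}
at pairs of points $\xi,\eta$ in that plane.

\subsection{Recovery of sparse structures}

\begin{corollary}[{\cite[Theorem~4.3]{BE}}]\label{cor:cryo}
Suppose that $R\ge2L+1$ and
\[
\frac KN\le\frac{L}{3(L+1)} .
\]
Then, for a generic orthonormal basis, the second moment of the images determines a generic $K$-sparse $f\in V$ among all $K$-sparse functions, up to a global phase.
\end{corollary}

The fraction above is the one in~\cite{BE}, after cancelling common factors. The fact that projection does not lose second-order information goes back to Kam~\cite{Kam}; the geometric explanation used below can be found in~\cite{BBE}.

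\begin{proof}
The function~\eqref{eq:kernel} is unchanged when $\xi$ and $\eta$ are rotated together, and any two points can be rotated together into the plane $\xi_3=0$. Thus the second moment of the images determines~\eqref{eq:kernel} everywhere. The products $\phi_a(\xi)\overline{\phi_b(\eta)}$ are linearly independent, so it determines $m^2_f$. Next, since $R\ge2L+1$,
\[
M=\sum_{\ell=0}^L(2\ell+1)^2=\frac{(L+1)(2L+1)(2L+3)}{3}\le\frac{2L+3}{3(L+1)}\,N .
\]
Therefore $K\le N-M$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

We have shown that, for $K\le N-M$, the range and the trace of the second moment already identify a generic sparse signal. We close with two limitations of the argument.

\paragraph{Higher sparsity levels.}
The reduced echelon basis of an $r$-dimensional subspace consists of $(N-r+1)$-sparse vectors. Hence, if $r\ge2$ and $K>N-r$, a range of dimension $r$ contains more than one sparse line, and our argument stops. The transversality theorem~\cite{BDES} uses the whole second moment, and reaches $K\approx2N/3$ for cryo-EM with $R\approx2L$. It would be interesting to find an equally elementary proof in that regime.

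\paragraph{Specific bases.}
Condition~\eqref{eq:basis} is sufficient, but we do not claim that it is necessary. Unlike the test in~\cite[Remark~3.3]{BE}, it requires no computation of dimensions or degrees of algebraic sets. It does, however, involve $r\binom Nr$ determinants, so checking it directly is practical only for small $r$. We do not know whether it, or a variant restricted to typical supports, holds for the wavelet bases used in practice.

\end{document}
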